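\documentclass[english]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcounter{hypA}
\newenvironment{hypA}{\refstepcounter{hypA}\begin{itemize}\item[({\bf A\arabic{hypA}})]}{\end{itemize}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\hP}{\hat{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\textbf{Sharp Bias Bounds for Online Parameter Inference\\ in State-Space Models}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The fixed-window SMC$^2$ algorithm of Zhou and Jasra \cite{zj} estimates a $d$-dimensional static parameter online by restarting from a kernel density estimate after every $T$ observations. We determine the worst-case size of the resulting bias. Let $h_b$ be the bandwidth used after block $b$. The expected total variation distance between the large-sample limit of the algorithm and the exact posterior of the parameter and hidden trajectory is at most a constant times
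$\sqrt{dT(T+d)}\,(\sum_{b,c}\min(b,c)^2h_b^2h_c^2)^{1/2}$.
No mixing, compactness or identifiability is assumed. For a Gaussian kernel, the supremum over time can be taken inside the expectation. A matching lower bound holds for every bandwidth sequence. In particular, $h_b=hb^{-1}(\log eb)^{-a}$ guarantees a bias of order $h^2$ at all times if and only if $a>1/4$. We also bound the error and the bias for finitely many particles.
\end{abstract}

\section{Introduction}

A state-space model consists of a hidden Markov chain $\{X_n\}_{n\ge0}$ on $\mathsf X$ and observations $\{Y_n\}_{n\ge1}$ in $\mathsf Y$. Together with a static parameter $\theta\in\R^d$ of prior density $\pi$, they have joint density
$$
\pi(\theta)\nu_\theta(x_0)\prod_{k=1}^n f_\theta(x_k|x_{k-1})g_\theta(y_k|x_k).
$$
The object of inference is the posterior $\pi_n$ of $(\theta,X_{0:n})$ given $Y_{1:n}$, to be updated as data arrive.

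Sequential Monte Carlo (SMC) has difficulty here because a static parameter is never forgotten; see \cite{kantas}. The SMC$^2$ method \cite{chopin} refreshes the parameter by particle Markov chain Monte Carlo \cite{andrieu}, but each move revisits all past data. Zhou and Jasra \cite{zj} confine the moves to blocks of $T$ observations and summarize earlier blocks by a kernel density estimate. They prove consistency at each fixed time when the bandwidth is $N^{-1/(2(d+1))}$, with $N$ the number of particles. When the bandwidth is decoupled from $N$, they bound the asymptotic bias for a test function $\varphi$ by
\begin{equation}\label{eq:old}
C\|\varphi\|_\infty(1-\rho_1^{T-1}+\rho_2^{T-1}),\qquad \rho_1,\rho_2\in(0,1),
\end{equation}
assuming uniformly mixing moves and potentials of bounded ratio \cite[Theorem 3.2]{zj}. This bound does not involve the bandwidth and, with the constants obtained in its proof, it exceeds the trivial bound $2\|\varphi\|_\infty$. It therefore leaves open when the bias is small.

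We answer that question. Put
$$
\mathsf H_n=\Big(\sum_{b,c\ge1:\ bT<n,\ cT<n}(b\wedge c)^2h_b^2h_c^2\Big)^{1/2},\qquad n\in\mathbb N\cup\{\infty\}.
$$
Consider the models whose first two log-density derivatives satisfy a moment bound of size $L$. For $T\ge d$, we show that their worst-case expected bias at time $n$ is of exact order
$$
\min\{1,\ L\sqrt d\,T\,\mathsf H_n\},
$$
with constants depending only on the fourth moment of the kernel. So the bias does accumulate for a constant bandwidth, and it can accumulate even when $h_b=o(1/b)$. It can be made uniformly small by rescaling the bandwidths precisely when $\mathsf H_\infty<\infty$. The posterior is not required to concentrate, which is the situation that motivated \cite{zj}. We then use this result to bound the finite-sample bias, a problem left open in \cite[Section 5]{zj}.

Our approach does not use filter stability. The limit of the algorithm is the exact posterior of a model in which the parameter performs a random walk. We condition on the \emph{last} position of this walk. The displacement still to come at time $k$ is centred and is hard to predict from the first $k$ states and observations. Its effect is thus of second order, and the effects at different times add in squares.

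Section \ref{sec:algo} describes the algorithm and earlier work. Section \ref{sec:theory} states the results, which are proved in the appendices. Section \ref{sec:ex} checks the assumptions on examples, and Section \ref{sec:sum} concludes.

\section{Algorithm}\label{sec:algo}

\subsection{Notations}

All spaces are standard Borel and densities are taken w.r.t.\ fixed $\sigma$-finite measures. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for $L^p$ norms and $\mu(\varphi)=\int\varphi\,d\mu$. The operators $\nabla$, $\Delta$ and the directional derivative $\partial_v$ act on $\theta$. For probability densities $p,q$, or the corresponding laws, set
$$
\|p-q\|_\tv=\frac12\int|p-q|,\qquad d_H(p,q)=\|\sqrt p-\sqrt q\|_2,\qquad \D(p,q)=\int\frac{(p-q)^2}{2(p+q)}.
$$
Then $\|p-q\|_\tv^2\le\D$ and $d_H^2/2\le\D\le d_H^2$. We put $Z_0=X_0$, $Z_k=(X_k,Y_k)$ and, for $z=(x',y)$,
$$
q^0(\theta,x)=\pi(\theta)\nu_\theta(x),\qquad q_\theta(z|x)=f_\theta(x'|x)g_\theta(y|x').
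$$
The symbols $\PP,\E$ refer to the model with $\theta\sim\pi$, together with the randomness of the algorithm. Unless stated otherwise, $C$ is an absolute constant that may change between occurrences.

\subsection{Fixed-Window SMC$^2$}\label{sec:fw}

Fix a density $K$ on $\R^d$, bandwidths $h_b\ge0$ with $h_0=0$, and sample sizes $N_b,N_x\ge1$. A \emph{path} records the states and parameter values used so far. Only its endpoint needs to be stored for filtering. Let $\mu_0$ have density $q^0$. Block $b\ge1$ turns $\mu_{b-1}$ into $\mu_b$ as follows.
\begin{enumerate}
\item Generate $N_b$ outer particles independently. For each, draw a path from $\mu_{b-1}$, with endpoint $(\theta,x)$. Replace $\theta$ by $\theta+h_{b-1}\xi$, where $\xi\sim K$. Start an inner bootstrap filter with $N_x$ draws from $f_\theta(\cdot|x)$.
\item For $k=(b-1)T+1,\dots,bT$, resample the outer particles multinomially with weights $G_k=N_x^{-1}\sum_lg_\theta(y_k|x_k^l)$. Move each by a Markov kernel that preserves the current target. If $k<bT$, advance its inner filter. The target is the law of the variables generated by step 1 and the inner filter, tilted by $G_{(b-1)T+1}\cdots G_k$.
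\item Extend the path of each outer particle by one inner trajectory, drawn with probability proportional to $g_\theta(y_{bT}|x^l_{bT})$. Let $\mu_b$ be the empirical measure of the extended paths.
\end{enumerate}
Any invariant kernel is allowed in step 2, including particle marginal Metropolis--Hastings and the identity. We write $\pi^N_{bT}$ for the marginal of $\mu_b$ on the current parameter and the states.

This is the approximate algorithm of \cite[Section 2.4]{zj}, with bandwidth and sample size allowed to depend on $b$. The initial density displayed there repeats the kernel factor for each inner particle. We read it as one parameter draw shared by the inner filter, as in SMC$^2$.

\subsection{Limiting Algorithm}

Let $\vartheta_0\sim\pi$ and $\xi_1,\xi_2,\ldots\sim K$ be independent, and set
$$
\vartheta_k=\vartheta_0+\sum_{b\ge1:\ bT<k}h_b\xi_b .
$$
In the \emph{perturbed model}, denoted by $\hP,\hE$, one has $X_0\sim\nu_{\vartheta_0}$ and $Z_k\sim q_{\vartheta_k}(\cdot|X_{k-1})$. Let $\hat\pi_n$ be the law of $(\vartheta_n,X_{0:n})$ given $Y_{1:n}$ in this model.

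For fixed data with $\sup_{\theta,x}g_\theta(y_k|x)<\infty$, the output of the algorithm converges to $\hat\pi_n$ as the $N_b$ grow, whatever $N_x$ and the moves are. This is standard, and follows by induction from Lemma \ref{lem:block}. The asymptotic bias is thus measured by
$$
\B_n=\|\hat\pi_n-\pi_n\|_\tv ,
$$
where both measures are evaluated at the same data. The bias for any bounded function $\varphi$ of the parameter and states is at most $2\|\varphi\|_\infty\B_n$.

\subsection{Related Methods and Results}

Artificial parameter dynamics are used in \cite{kitagawa,liuwest}. The nested particle filter \cite{cm1} converges at the Monte Carlo rate over a fixed horizon when its jitter shrinks with $N$. The time-uniform bound of \cite{cm2} assumes that the Bayes recursion for $\theta$ forgets its initial law, uniformly over all initial laws. This is not available here, since that recursion fixes every point mass.

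The closest recent work we know is \cite{chen}. For $T=1$ and a compact parameter space, it shows that the perturbed filter estimates the parameter consistently, for example with truncated Gaussian steps of size $o(1/b)$. It does not bound the distance to the posterior, and the growth in time of its finite-$N$ constants is left open. Total variation guarantees for recursive Gaussian approximations are given in \cite{lee1,lee2}, in the Bernstein--von Mises regime.

Several ideas below have precedents. Random-walk steps of size $1/n$ over $n$ observations are the critical scale in the study of parameter instability \cite{nyblom,mp}. Fourth-moment criteria govern independent symmetric random translations of product measures \cite{sato}. Our translations are strongly dependent, which produces the weights $(b\wedge c)^2$. Lemma \ref{lem:chain} is a form of the Hellinger chain rule of \cite{jayram} and \cite[Lemma D.2]{foster}. Appendix \ref{app:cons} uses the martingale decomposition of \cite{delmoral} and a covering argument in the style of \cite{yb}.

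\section{Theoretical Results}\label{sec:theory}

\subsection{Bias}

\begin{hypA}
The densities $q^0$ and $q_\theta$ are positive and twice continuously differentiable in $\theta$. There exist $L>0$ and a measurable $\Lambda:\mathsf X\to[0,\infty)$ such that, for all unit vectors $v$ and all $\theta,x$,
\begin{align*}
\int\big\{(\partial_v\log q_\theta)^4+(\partial^2_v\log q_\theta)^2\big\}\,q_\theta(z|x)\,dz&\le\Lambda(x)^2,\\
\int\big\{(\partial_v\log q^0)^4+(\partial^2_v\log q^0)^2\big\}\,q^0(\theta',x')\,d\theta' dx'&\le L^2 .
\end{align*}
Moreover, $\Lambda(X_k)$ has second moment at most $L^2$ whenever $X_0\sim\nu_{\theta_0}$ and $X_j\sim f_{\theta_j}(\cdot|X_{j-1})$ for a deterministic sequence $\theta_0,\dots,\theta_k$.
\end{hypA}
\begin{hypA}
The density $K$ is invariant under a change of sign of any coordinate. Each coordinate has variance $1$ and fourth moment at most $\kappa$, where $\kappa\ge3$.
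\end{hypA}

The last part of (A1) is automatic when $\Lambda\equiv L$. Define
$$
\eps_n=L\sqrt{dT(T+d)}\;\mathsf H_n .
$$
The following is our main result. Its proof is in Appendix \ref{app:bias}.

\begin{theorem}\label{theo:bias}
Assume (A1--2).
\begin{enumerate}
\item[(i)] For every $n$, $\E[\B_n]\le C\sqrt\kappa\,\eps_n$.
\item[(ii)] If $K$ is standard Gaussian, then $\E[\max_{m\le n}\B_m]\le C\eps_n$ for every $n$. Hence
$$
\E\Big[\sup_{n\ge1}\B_n\Big]\le C\eps_\infty .
$$
\item[(iii)] Suppose that $K$ is standard Gaussian, $\eps_\infty<\infty$, and $\theta$ is $\PP$-a.s.\ a measurable function of $Y_{1:\infty}$. Then the expected total variation distance between the parameter marginals of $\hat\pi_n$ and $\pi_n$ tends to zero.
\end{enumerate}
\end{theorem}

The quantity $\eps_n$ cannot be improved for any kernel or bandwidth sequence. This is proved in Appendix \ref{app:lower}.

\begin{theorem}\label{theo:lower}
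Assume (A2) and $d\le\beta T$. There is a $c>0$, depending only on $\kappa$ and $\beta$, such that for every $L>0$, $n$ and $(h_b)$, some model satisfying (A1) with this $L$ has
$$
\E[\B_n]\ge c\min\{1,\eps_n\}.
$$
In this model the observations are independent and identically distributed given $\theta$.
\end{theorem}

\begin{rem}
After $B\ge1$ kernel steps, $\mathsf H_n$ is of order $h^2B^2$ if $h_b=h$, and of order $h^2\sqrt{\log eB}$ if $h_b=h/b$. For $h_b=hb^{-1}(\log eb)^{-a}$, $\mathsf H_\infty^2$ is of order $h^4\sum_bb^{-1}(\log eb)^{-4a}$, which is finite exactly when $a>1/4$. Since the lower bound uses independent observations, no mixing assumption on the hidden chain can improve this threshold.
\end{rem}

\begin{rem}
The failure of a constant bandwidth is already visible for $\theta\sim N(0,1)$, $Y_k\sim N(\theta,1)$ and Gaussian $K$. For $b\ge2$, the variance of $\hat\pi_{bT}$ is at least $h^2/(1+Th^2)$, while that of $\pi_{bT}$ is $1/(1+bT)$. Thus $\B_{bT}\to1$ for all data. In the other direction, part (iii) shows that early errors in the parameter posterior can disappear, however large the finite value of $\eps_\infty$.
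\end{rem}

Theorem \ref{theo:bias} concerns data generated by the model, whereas \eqref{eq:old} is stated for a fixed record. Arbitrary records can be handled with pointwise bounds and smaller bandwidths.

\begin{prop}\label{prop:fixed}
Let $K$ be standard Gaussian. Suppose that $\log q^0$ and $\log q_\theta$ are twice continuously differentiable in $\theta$, with gradients of norm at most $\sqrt L$ and Hessians of operator norm at most $L$ everywhere. Then, for every $y_{1:n}$,
$$
\B_n\le L\sum_{b:\,bT<n}(bT+1)(bT+1+d)h_b^2 .
$$
\end{prop}

\subsection{Consistency}

For finitely many particles we add two assumptions. Let $p(\cdot|x,\theta_{1:m})$ be the density of $Y_{1:m}$ when $X_0=x$ and step $k$ uses the parameter $\theta_k$.

\begin{hypA}
$K$ is standard Gaussian, $\mathsf X\subseteq\R^{d_x}$, and $g_\theta(y|x)\le\bar g(y)$ for a function $\bar g$ with $\delta:=\int\bar g(y)dy<\infty$.
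\end{hypA}
\begin{hypA}
There is a $\chi<\infty$ such that, for all $m$, $|x-x'|\le1$ and $\sum_{k\le m}|\theta_k-\theta_k'|^2\le1/L$,
$$
\int\frac{p(y|x,\theta_{1:m})^2}{p(y|x',\theta'_{1:m})}\,dy\le\chi .
$$
\end{hypA}

Assumption (A4) is a local continuity condition and requires no forgetting.

Let $n=BT$. Choose any estimators $(\theta_b^\star,x_b^\star)$ based on $Y_{1:bT}$ and any deterministic radii $r_b,R_b$. They enter only the analysis. Put
\begin{gather*}
\alpha=\PP\big(|\theta-\theta_b^\star|>r_b\ \text{ or }\ |X_{bT}-x_b^\star|>R_b\ \text{ for some }b\le B\big),\\
\rho_b^2=\max\Big\{\frac1{Ln},\ \min\Big(\frac1{LbT},\sum_{c=b}^{2b}h_c^2\Big)\Big\},\qquad r_b'=\sqrt{\frac d{LbT}},\\
\mathcal N_b=\Big(1+\frac{4(r_b+r_b')}{\rho_b}\Big)^d(1+4R_b)^{d_x},\qquad
v_n=\chi(T+1)\delta^T\sum_{b=1}^B\frac{\mathcal N_b}{N_b}.
\end{gather*}
The next result is proved in Appendix \ref{app:cons}.

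\begin{theorem}\label{theo:cons}
Assume (A1), (A3) and (A4). For any $N_x\ge1$, any invariant moves, and any measurable $\varphi$ with values in $[0,1]$, which may depend on $Y_{1:n}$,
\begin{align*}
\E\big|\pi_n^N(\varphi)-\pi_n(\varphi)\big|&\le C(\eps_n+\alpha+\sqrt{v_n}),\\
\E\big\|\E[\pi^N_n|Y_{1:n}]-\pi_n\big\|_\tv&\le C(\eps_n+\alpha+v_n).
\end{align*}
\end{theorem}

\begin{rem}\label{rem:rate}
Since $\rho_b^2\ge1/(Ln)$, the algorithm is consistent at a fixed time whenever $h_b\to0$ and $N_b\to\infty$, with no relation between the two. Suppose next that, for a given $\alpha$ and all $B$, one can take $r_b=O(\sqrt{\log(eb)/b})$ and $R_b=O(\sqrt{\log eb})$. With $0<h\le1$, choose
$$
h_b=\frac h{b\sqrt{\log eb}},\qquad N_b\ge Nb(\log eb)^{d+d_x/2+2}.
$$
Then $\eps_n=O(h^2)$ and $v_n=O(1/(Nh^d))$, uniformly in $n$. The number of particles grows almost linearly in time, in every dimension.
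\end{rem}

\begin{rem}
Some growth of $N_b$ is unavoidable in this generality. Take $\theta\sim N(0,1)$, data independent of $\theta$ and of the states, and identity moves. Put $s^2=\sum_{b<B}h_b^2$. The parameter marginal of $\E[\pi_n^N]$ is $N(0,1+s^2)$, so $s$ must be small. Two independent draws from $\mu_B$ have a common ancestor with probability at least $p=1-\prod_{b\le B}(1-1/N_b)$. Given the genealogy, their parameters are jointly Gaussian, with correlation at least $1/(1+s^2)$ in that case and zero otherwise. By the arcsine formula for Gaussian orthant probabilities, the variance of $\pi_n^N(\theta>0)$ is at least $p/(7(1+s^2))$. Hence $\sum_{b\le B}1/N_b$ must be small too.
\end{rem}

\section{Examples}\label{sec:ex}

Below, the prior and the noises $E_k,E_k'$ are standard Gaussian and independent, and so is $X_0$.

\subsection{Gaussian linear model}

The first example of \cite{zj}, with precisions on the logarithmic scale, is
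$$
X_k=X_{k-1}+e^{-\theta_1/2}E_k,\qquad Y_k=X_k+e^{-\theta_2/2}E_k' .
$$
The gradient of $\log q_\theta$ is $\frac12(1-E_k^2,1-(E_k')^2)$ and its Hessian is $-\frac12\mathrm{diag}(E_k^2,(E_k')^2)$. Thus (A1) holds with a constant $\Lambda$. Theorem \ref{theo:bias} applies, although the hidden chain has no invariant probability and the potentials have unbounded ratio.

\subsection{Stochastic volatility model}

Let $X_k=\phi_0\tanh(\theta_1)X_{k-1}+e^{s_0\tanh\theta_2}E_k$ and $Y_k=e^{\theta_3+X_k/2}E_k'$, with $|\phi_0|<1$. The first bound in (A1) holds with $\Lambda(x)$ proportional to $1+x^2$. The fourth moment of $X_k$ is bounded uniformly over time and parameter sequences, so (A1) holds.

\subsection{A model with saturating observations}

In $\R^d$, let $X_k=X_{k-1}/2+E_k$ and $Y_k=\tanh\theta+\tanh X_k+E_k'$, coordinatewise. Then (A1) holds with $L$ independent of $d$, and (A3) holds for Gaussian $K$ because the observation mean is bounded. Comparing the joint laws of states and observations gives (A4) with $\chi=e^{1/4+1/L}$. The variable $k^{-1}\sum_{j\le k}Y_j-\tanh\theta$ is centred and is a $Ck^{-1/2}$-Lipschitz function of the Gaussian inputs. Gaussian concentration, and inversion of $\tanh$ on a box of high prior probability, give the radii in Remark \ref{rem:rate} for every $\alpha>0$.

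\section{Summary}\label{sec:sum}

The worst-case asymptotic bias of fixed-window SMC$^2$ is determined by the single quantity $\mathsf H_n$. For $T\ge d$ the bound is sharp simultaneously in time, window length, bandwidths, dimension and smoothness. It holds without stability or concentration assumptions.

Two questions remain. We do not know the exact dependence on $d$ when $d$ is much larger than $T$. Also, the finite-sample constants are exponential in $T$ and $d$, unlike those for the asymptotic bias. They take no advantage of the moves, and efficient moves may reduce them.

\appendix

\section{Proofs for Bias}\label{app:bias}

Fix $n\le\infty$ with $\eps_n<\infty$. Since $\sum_{bT<n}h_b^2\le\mathsf H_n$, the variable $\vartheta_n$ is defined also for $n=\infty$. For finite $k\le n$ put
$$
S_k=\vartheta_n-\vartheta_k=\sum_{b\ge1:\ k\le bT<n}h_b\xi_b,\qquad \sigma_k^2=\sum_{b\ge1:\ k\le bT<n}h_b^2 .
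$$
By (A2), the coordinates of $S_k$ satisfy $\hE[S_{k,i}^4]\le\kappa\sigma_k^4$, so $\hE|S_k|^4\le\kappa d^2\sigma_k^4$. Expand $\sigma_k^4$ and use $\sum_{k=0}^t(k+d)\le t(t+2d)$ with $t=(b\wedge c)T$. This gives
\begin{equation}\label{eq:sum}
L^2d\sum_{k}(k+d)\sigma_k^4\le2\eps_n^2 .
\end{equation}
For a deterministic sequence $s=(s_j)$ in $\R^d$, define the probability density
$$
p_k^s(\theta,z_{0:k})=q^0(\theta-s_0,x_0)\prod_{j=1}^kq_{\theta-s_j}(z_j|x_{j-1}).
$$
Given all the $\xi_b$, the density of $(\vartheta_n,Z_{0:k})$ under $\hP$ is $p_k^S$. Let $\hat P$ be the law of $(\vartheta_n,Z_{0:n})$ under $\hP$, and let $P$ be the law of $(\theta,Z_{0:n})$ under $\PP$.

\begin{proof}[Proof of Theorem \ref{theo:bias}]
For finite $m\le n$, let $\tilde\pi_m$ be the law of $(\vartheta_n,X_{0:m})$ given $Y_{1:m}$ under $\hP$.

(i) Let $n<\infty$. Proposition \ref{prop:joint} and Lemma \ref{lem:cond} give
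\begin{equation}\label{eq:tilde}
\E\Big[\max_{m\le n}\|\tilde\pi_m-\pi_m\|_\tv\Big]\le8\sqrt{\D(P,\hat P)}\le C\sqrt\kappa\,\eps_n .
\end{equation}
As $\tilde\pi_n=\hat\pi_n$, this proves (i).

(ii) We compare $\tilde\pi_m$ with $\hat\pi_m$. Let $\ell_0(\theta)=\log q^0(\theta,X_0)$ and $\ell_j(\theta)=\log q_\theta(Z_j|X_{j-1})$. Set
$$
U_m=\sum_{j=0}^m\nabla\ell_j(\vartheta_j),\qquad M_m=|U_m|^2+\sum_{j=0}^m\Delta\ell_j(\vartheta_j),
$$
with $U_{-1}=0$ and $M_{-1}=0$. Given the $\xi_b$, the density of $(\vartheta_m,Z_{0:m})$ is $p_m^s$ with $s_j=\vartheta_m-\vartheta_j$, and $M_m=(\Delta p_m^s/p_m^s)(\vartheta_m,Z_{0:m})$.

The measure $\tilde\pi_m$ is $\hat\pi_m$ convolved in $\theta$ with $N(0,\sigma_m^2I)$. For $u,\Delta u\in L^1$, the heat equation gives $\|u*N(0,\sigma^2I)-u\|_1\le\frac12\sigma^2\|\Delta u\|_1$. Apply this to $p_m^s$, integrate over the states and the $\xi_b$, and divide by the density of $Y_{1:m}$. We obtain
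\begin{equation}\label{eq:heat}
\|\tilde\pi_m-\hat\pi_m\|_\tv\le\tfrac14\sigma_m^2\,\hE\big[|M_m|\,\big|\,Y_{1:m}\big].
\end{equation}
With derivatives evaluated at $\vartheta_m$,
$$
M_m-M_{m-1}=2U_{m-1}\cdot\nabla\ell_m+\big(|\nabla\ell_m|^2+\Delta\ell_m\big).
$$
By Lemma \ref{lem:score}(a), $M$ is a $\hP$-martingale for the filtration $\sigma(\vartheta_0,(\xi_b),Z_{0:m})$. By (A1), Cauchy--Schwarz and Lemma \ref{lem:score}(b), the first term has second moment at most $4\hE[\Lambda(X_{m-1})|U_{m-1}|^2]\le12L^2dm$. The second term has $L^2$ norm at most $2dL$. Therefore
\begin{equation}\label{eq:incr}
\hE[(M_m-M_{m-1})^2]\le24L^2d(m+d),\qquad m\ge0 .
\end{equation}
Let $M^*=\max_{m\le n}|\sum_{j\le m}\sigma_j^2(M_j-M_{j-1})|$. Doob's inequality, \eqref{eq:incr} and \eqref{eq:sum} give $\|M^*\|_2\le C\eps_n$. Since $\sigma_j$ is non-increasing, summation by parts gives $\sigma_m^2|M_m|\le2M^*$. By \eqref{eq:heat} and Doob's inequality again,
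$$
\hE\Big[\max_{m\le n}\|\tilde\pi_m-\hat\pi_m\|_\tv\Big]\le\tfrac12\hE\Big[\max_{m\le n}\hE[M^*|Y_{1:m}]\Big]\le C\eps_n .
$$
The maximum on the left is a $[0,1]$-valued function of the data. Replacing $\hE$ by $\E$ thus costs at most $\|P-\hat P\|_\tv\le C\eps_n$. Together with \eqref{eq:tilde} this proves the first claim. Monotone convergence gives the second.

(iii) Take $n=\infty$. We first show that $P$ and $\hat P$ are equivalent. The Kabanov--Liptser--Shiryaev criterion \cite[Chapter VII, \S6]{shiryaev} states that a law $\hat P$ which is locally absolutely continuous w.r.t.\ $P$ satisfies $\hat P\ll P$ if the squared Hellinger distances between their one-step conditional laws are $\hat P$-a.s.\ summable. This holds by Proposition \ref{prop:joint}.

For the converse, let $\hat P^{(b)}$ be defined as $\hat P$, with $h_1,\dots,h_{b-1}$ replaced by zero. In both perturbed models $(\vartheta_{bT},Z_{0:bT})$ has a positive density, and the conditional law of $(\vartheta_\infty,Z_{bT+1:\infty})$ given it is the same. Hence $\hat P^{(b)}\ll\hat P$. Proposition \ref{prop:joint} gives $\|\hat P^{(b)}-P\|_\tv\to0$, so $P\ll\hat P$.

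Write $\theta$ for the first coordinate under either law, and let $F$ be the density of $P$ w.r.t.\ $\hat P$ on $\sigma(\theta,Y_{1:\infty})$. By equivalence, $\theta$ is $\hat P$-a.s.\ a function of $Y_{1:\infty}$, and so is $F$. By Bayes' formula, the $P$-expected distance between the parameter marginals of $\pi_m$ and $\tilde\pi_m$ equals
$$
\tfrac12\hE\big|\hE[F|\theta,Y_{1:m}]-\hE[F|Y_{1:m}]\big| .
$$
Both martingales converge to $F$ in $L^1$, so this tends to zero.

Finally, $m^2\sigma_m^4\to0$ by \eqref{eq:sum} and monotonicity of $\sigma_m$. By \eqref{eq:heat} and \eqref{eq:incr}, $\|\tilde\pi_m-\hat\pi_m\|_\tv\to0$ in $\hat P$-probability. It is bounded and $P\ll\hat P$, so it tends to zero in $L^1(P)$.
\end{proof}

\begin{prop}\label{prop:joint}
Assume (A1--2). Let $\D_0$ be the value of $\D$ between the laws of $(\theta,Z_0)$ under $\hat P$ and $P$. For $k\ge1$, let $\D_k$ be its value between the two conditional laws of $Z_k$ given $(\theta,Z_{0:k-1})$. Then
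$$
\sum_k\hE[\D_k]\le18\kappa\eps_n^2,\qquad \D(P,\hat P)\le72\kappa\eps_n^2 .
$$
\end{prop}

\begin{proof}
Apply Lemma \ref{lem:mix} to the translates $q^0(\cdot-s,\cdot)$. As $S_0$ is centred, $\D_0\le\kappa L^2d^2\sigma_0^4$.

For $k\ge1$, let $\mathcal F=\sigma(\vartheta_n,Z_{0:k-1})$ and $m=\hE[S_k|\mathcal F]$. The two conditional densities are $\hE[q_{\vartheta_n-S_k}(\cdot|X_{k-1})|\mathcal F]$ and $q_{\vartheta_n}(\cdot|X_{k-1})$. Lemma \ref{lem:mix} gives
$$
\hE[\D_k]\le\hE[\Lambda(X_{k-1})|m|^2]+\hE[\Lambda(X_{k-1})^2|S_k|^4].
$$
Conditioning on the parameter sequence and using (A1), the last term is at most $\kappa L^2d^2\sigma_k^4$.

To bound the first term, fix a coordinate $i$. Let $\mathcal C$ be generated by $(\xi_b)_{bT<k}$, by $a=|S_{k,i}|$ and by the other coordinates of $S_k$. By (A2), given $\mathcal C$, the variable $S_{k,i}$ equals $\pm a$ with equal probabilities. Let $p_\pm$ be the corresponding densities $p^S_{k-1}$. For $j<k$, the difference $S_j-S_k$ is $\mathcal C$-measurable. Thus one passes from $p_-$ to $p_+$ by moving all the shifts through the same distance $2a$ in direction $i$. Minkowski's inequality along this segment and Lemma \ref{lem:score}(b) give
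$$
\|p_+^{1/4}-p_-^{1/4}\|_4\le2a\cdot\tfrac14\sqrt{3kL}.
$$
Since $|p_+-p_-|\le4|p_+^{1/4}-p_-^{1/4}|(p_++p_-)^{3/4}$, the function $u=(p_+-p_-)/(p_++p_-)$ satisfies
$$
\hE[u^4|\mathcal C]=\int\frac{(p_+-p_-)^4}{2(p_++p_-)^3}\le72k^2L^2a^4 .
$$
Bayes' formula gives $\hE[S_{k,i}|\mathcal F\vee\mathcal C]=au$. Now apply Jensen's inequality, then Cauchy--Schwarz given $\mathcal C$, noting that $\hE[\Lambda(X_{k-1})^2|\mathcal C]\le L^2$:
$$
\hE[\Lambda(X_{k-1})m_i^2]\le\hE[a^2\Lambda(X_{k-1})u^2]\le9kL^2\,\hE[a^4]\le9\kappa L^2k\sigma_k^4 .
$$
Summing over $i$, we find $\hE[\D_k]\le9\kappa L^2d(k+d)\sigma_k^4$ for all $k\ge0$. The first claim follows from \eqref{eq:sum}, and the second from Lemma \ref{lem:chain}. For $n=\infty$, apply that lemma to $(\theta,Z_{0:k})$ and let $k\to\infty$, using martingale convergence of the densities w.r.t.\ $(P+\hat P)/2$.
\end{proof}

\begin{lem}\label{lem:mix}
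Let $(q_s)_{s\in\R^d}$ be positive densities, twice continuously differentiable in $s$. Suppose that $\int\{(\partial_v\log q_s)^4+(\partial_v^2\log q_s)^2\}q_s\le\Lambda^2$ for all $s$ and unit $v$. For a random vector $S$ with finite fourth moment, $\bar q=E[q_S]$ satisfies
$$
\D(\bar q,q_0)\le\Lambda|E[S]|^2+\Lambda^2E|S|^4 .
$$
\end{lem}

\begin{proof}
Put $r_s=q_s^{1/2}$ and $w_s=q_s^{1/4}$. The hypothesis gives $\|\partial_vr_s\|_2\le\frac12\Lambda^{1/2}$, $\|\partial_v^2r_s\|_2\le\frac34\Lambda$ and $\|\partial_vw_s\|_4\le\frac14\Lambda^{1/2}$. By Taylor's formula,
$$
\|E[r_S-r_0]\|_2\le\tfrac12\Lambda^{1/2}|E[S]|+\tfrac38\Lambda E|S|^2,\qquad\|w_s-w_0\|_4\le\tfrac14\Lambda^{1/2}|s| .
$$
We have $\bar q-q_0=2r_0E[r_S-r_0]+E[(r_S-r_0)^2]$. Pointwise, Cauchy--Schwarz and $(w_s+w_0)^4\le8(q_s+q_0)$ give
$$
E[(r_S-r_0)^2]\le\big(E[(w_S-w_0)^4]\big)^{1/2}\big(8(\bar q+q_0)\big)^{1/2}.
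$$
Divide by $(\bar q+q_0)^{1/2}$ and take $L^2$ norms:
$$
\sqrt{2\D(\bar q,q_0)}\le\Lambda^{1/2}|E[S]|+\Big(\frac34+\frac{\sqrt8}{16}\Big)\Lambda(E|S|^4)^{1/2}.
$$
The numerical factor is below $1$, and squaring completes the proof.
\end{proof}

\begin{lem}\label{lem:score}
Assume (A1).
\begin{enumerate}
\item[(a)] For each $x$, $\int\nabla q_\theta(z|x)dz=0$ for all $\theta$, and $\int\Delta q_\theta(z|x)dz=0$ for almost all $\theta$.
\item[(b)] For every $s$, $k$ and coordinate $i$, $\|\partial_i\log p_k^s\|^2_{L^4(p_k^s)}\le3(k+1)L$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $\|\partial_v^2q_\theta\|_1\le2\Lambda(x)$, we have $\|q_{\theta+tv}-q_\theta-t\partial_vq_\theta\|_1\le\Lambda(x)t^2$. Integrating in $z$ and letting $t\to0$ gives $\int\partial_vq_\theta=0$. By Fubini's theorem, $\theta\mapsto\int\partial_i^2q_\theta$ then has integral zero over every segment parallel to axis $i$, so it vanishes almost everywhere. This proves (a). The same argument applies to the translates of $q^0$.

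Under $p_k^s$, the variable $\partial_i\log p_k^s$ is therefore a sum of $k+1$ martingale differences $\eta_j$, and (A1) gives $\|\eta_j\|_4^2\le L$. Rio's inequality $\|\sum_j\eta_j\|_4^2\le3\sum_j\|\eta_j\|_4^2$ \cite[Theorem 2.1]{rio} yields (b).
\end{proof}

The null set in (a) is harmless above, because $(\vartheta_m,X_{m-1})$ has a joint density.

\begin{lem}\label{lem:chain}
Let $P',Q'$ be laws of a finite sequence, with positive one-step conditional densities $p_k,q_k$. Then $\D(P',Q')\le4\sum_kE_{P'}[\D(p_k,q_k)]$.
\end{lem}

\begin{proof}
Let $R_k=\prod_{j\le k}q_j/p_j$ and $F(r)=(1-r)/(1+r)$. At the final index, $E_{P'}[F(R_k)]=\D(P',Q')$. For $r,l>0$,
$$
F(rl)-F(r)+\frac{2r(l-1)}{(1+r)^2}=\frac{2r^2(l-1)^2}{(1+r)^2(1+rl)}\le\frac{2(l-1)^2}{1+l}.
$$
Take $r=R_{k-1}$ and $l=q_k/p_k$. Given the past, $l-1$ has mean zero under $P'$, and the right side has mean $4\D(p_k,q_k)$. Sum over $k$, starting from $F(1)=0$.
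\end{proof}

\begin{lem}\label{lem:cond}
For equivalent laws $P',Q'$ and a finite filtration $(\mathcal G_m)$ generated by random variables,
$$
E_{P'}\Big[\max_m\|P'(\cdot|\mathcal G_m)-Q'(\cdot|\mathcal G_m)\|_\tv\Big]\le8\sqrt{\D(P',Q')}.
$$
\end{lem}

\begin{proof}
Let $\bar P=(P'+Q')/2$, and write the densities of $P',Q'$ w.r.t.\ $\bar P$ as $1\pm u$. Then $\bar P(u^2)=\D(P',Q')$. The two conditional laws are the normalizations of $(1\pm u)\bar P(\cdot|\mathcal G_m)$. These measures differ by $2\bar P(|u|\,|\,\mathcal G_m)$ in $L^1$, and one of them has mass at least $1$. Their normalizations are hence within $2\bar P(|u|\,|\,\mathcal G_m)$ in total variation. Conclude by $P'\le2\bar P$ and Doob's $L^2$ inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
Fix $(\theta,z_{0:n})$ and regard $F=\log(p_n^S/p_n^0)$ as a function of the $\xi_b$. The ratio of the two joint densities is $E[e^F]$. As each $S_k$ is centred, Taylor's formula gives
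$$
|E[F]|\le\frac L2\sum_kE|S_k|^2=\frac{Ld}2\sum_{bT<n}(bT+1)h_b^2=:a_1 .
$$
The gradient of $F$ in $\xi_b$ has norm at most $\sqrt L(bT+1)h_b$. Put $a_2=\frac L2\sum_{bT<n}(bT+1)^2h_b^2$. Jensen's inequality and Gaussian concentration give $e^{-a_1}\le E[e^F]\le e^{a_1+a_2}$. After normalization $\hat\pi_n\ge e^{-2a_1-a_2}\pi_n$, so $\B_n\le2a_1+a_2$.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

We construct two modes that the exact posterior cannot distinguish, but on which the kernel acts with different strengths. In this appendix, constants may depend on $\kappa$ and $\beta$.

\begin{proof}[Proof of Theorem \ref{theo:lower}]
We may assume $\mathsf H_n>0$. The covariance matrix of $S=(S_0,\dots,S_n)$ is $\Gamma=(\sigma^2_{k\vee l})_{k,l}\otimes I_d$. Its Frobenius norm satisfies
\begin{equation}\label{eq:frob}
\|\Gamma\|_F^2=d\sum_{bT,cT<n}((b\wedge c)T+1)^2h_b^2h_c^2\ge dT^2\mathsf H_n^2\ge\frac{dT(T+d)}{1+\beta}\mathsf H_n^2 .
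\end{equation}
Let $\lambda>0$, $\lambda_1=\lambda$, $\lambda_2=2\lambda$ and $a=\lambda^2\|\Gamma\|_F$. We suppose that $a\le a_0$, for a constant $a_0\le1$ chosen below.

\emph{Step 1: two location models.} Let $\mathsf X$ be a single point. For $j=1,2$ and a centre $c_j\in\R^d$, model $j$ is
$$
\theta\sim N(c_j,\lambda_j^{-2}I),\qquad Y_k\sim N(\lambda_j(\theta-c_j),I).
$$
It satisfies (A1) with constant $2\lambda_j^2$. Use the coordinates $W_0=-\lambda_j(\theta-c_j)$ and $W_k=Y_k+W_0$, with $\vartheta_n$ in place of $\theta$ in the perturbed model. For both $j$, the exact law of $W=W_{0:n}$ is the standard Gaussian law $P_0$. The perturbed law $P_j$ is that of $G-\lambda_jS$, where $G\sim P_0$ is independent of $S$.

Let $p_j$ be the density of $P_j$, and put $\bar P=(P_1+P_2)/2$ and $u=(p_2-p_1)/(p_1+p_2)$. Proposition \ref{prop:joint} and \eqref{eq:frob} give $d_H(P_j,P_0)\le Ca$. By the triangle inequality and convexity of $d_H^2$,
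\begin{equation}\label{eq:u2}
\|u\|_{L^2(\bar P)}\le Ca,\qquad d_H(\bar P,P_0)\le Ca .
\end{equation}

\emph{Step 2: a lower bound for $P_0(|u|)$.} Let $F(w)=(w^\top\Gamma w-\operatorname{tr}\Gamma)/\|\Gamma\|_F$. Then $P_j(F)=\lambda_j^2\|\Gamma\|_F$, so
$$
2\bar P(uF)=P_2(F)-P_1(F)=3a .
$$
The variable $F(G)$ is a combination of independent centred chi-squares whose squared coefficients sum to one. Hence $\|F(G)\|_4\le C$. Also $\|G^\top\Gamma S\|_2^2=\operatorname{tr}\Gamma^3\le\|\Gamma\|_F^3$.

Choose orthonormal eigenvectors $e_i$ of $\Gamma$, with eigenvalues $\omega_i$, each involving only one coordinate of $\R^d$. Then $e_i\cdot S$ is a sum of independent symmetric variables, and its fourth moment is at most $\kappa\omega_i^2$. Thus
$$
\|S^\top\Gamma S\|_2\le\sum_i\omega_i\|e_i\cdot S\|_4^2\le\sqrt\kappa\,\|\Gamma\|_F^2 .
$$
It follows that $\|F(G-\lambda_jS)-F(G)\|_2\le C\sqrt a$. For $M>0$, the inequality $(x-M)_+\le x^2/M$ now gives $\|(|F|-M)_+\|_{L^2(\bar P)}\le C(M^{-1}+\sqrt a)$. With \eqref{eq:u2},
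$$
3a\le2M\bar P(|u|)+Ca(M^{-1}+\sqrt a).
$$
Fix $M$ large and $a_0$ small, so that the last term is at most $a$. Then $\bar P(|u|)\ge a/M$. By Cauchy--Schwarz, \eqref{eq:u2} and $|u|\le1$,
$$
\bar P(|u|)-P_0(|u|)\le d_H(\bar P,P_0)\big(\|u\|_{L^2(\bar P)}+P_0(|u|)^{1/2}\big)\le Ca^2+P_0(|u|).
$$
After decreasing $a_0$, we obtain $P_0(|u|)\ge a/(4M)$.

\emph{Step 3: mixing the models.} Draw a label $J$ uniformly from $\{1,2\}$ and use model $J$. The data $Y_k=W_k-W_0$ are the same function of $W$ for both labels. Given the data, the exact posterior density of $(J,W_0)$ is a function $t(w_0)$ that does not depend on the label. It is half the conditional density of $W_0$ under $P_0$. The perturbed posterior densities $t_1,t_2$ at the two labels satisfy $t_1/t_2=p_1/p_2$.

For positive numbers,
$$
|t_1-t|+|t_2-t|\ge t\Big(1-\frac{t_1\wedge t_2}{t_1\vee t_2}\Big),
$$
as one sees by treating the cases $t_1\vee t_2\ge t$ and $t_1\vee t_2<t$. The right side is at least $t|u|$. Integrating over $w_0$ and the data, the expected total variation distance between the two posteriors is at least $P_0(|u|)/4\ge a/(16M)$.

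\emph{Step 4: encoding the label in $\theta$.} Let $c_1=-c_2$ with $|c_j|=\varrho\ge1/\lambda$. Fix a smooth function $\zeta$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Consider the model
$$
\pi=\frac12\sum_jN(c_j,\lambda_j^{-2}I),\qquad Y_k\sim N(m(\theta),I),\qquad m(\theta)=\sum_j\lambda_j(\theta-c_j)\,\zeta\Big(\frac{|\theta-c_j|}\varrho\Big).
$$
We have $|\partial_vm|\le C\lambda$ and $|\partial_v^2m|\le C\lambda/\varrho\le C\lambda^2$. The functionals $\int(\partial_v\pi)^4/\pi^3$ and $\int(\partial_v^2\pi)^2/\pi$ are convex in $\pi$, so both are at most $C\lambda^4$. Hence (A1) holds with constant $C_0\lambda^2$, where $C_0$ is absolute.

Let $J$ be the index of the centre nearest to the parameter, and define $W$ as in model $J$. This is a one-to-one change of variables. As $\varrho\to\infty$, the probability that $\vartheta_0,\dots,\vartheta_n$ all lie within $\varrho/2$ of the centre of the selected prior component tends to one. So the exact and perturbed laws of $(J,W)$ converge in total variation to those of Step 3.

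Convergence of joint laws in total variation implies convergence of the conditional laws given $Y_{1:n}$, in probability. Both limiting laws of $Y_{1:n}$ have positive densities, so this holds under the exact limit for both posteriors. Therefore $\liminf_{\varrho\to\infty}\E[\B_n]\ge a/(16M)$.

Finally choose $\lambda^2=\min\{L/C_0,\ a_0/\|\Gamma\|_F\}$ and $\varrho$ large. By \eqref{eq:frob}, $a\ge c\min\{1,\eps_n\}$, which completes the proof.
\end{proof}

\section{Technical Results: Consistency}\label{app:cons}

Let $Q_b$ be the kernel that extends a path through block $b$ according to the perturbed model and multiplies by $\prod_kg_{\vartheta_k}(y_k|x_k)$. Let $w_b=\prod_k\bar g(y_k)$, both products being over block $b$. Let $c_b$ be the conditional density of the data in that block given the earlier data, under $\hP$. Put $\bar Q_b=Q_b/c_b$. Then $\Pi_b=\mu_0\bar Q_1\cdots\bar Q_b$ is the posterior of the path given $Y_{1:bT}$ under $\hP$.

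Let $\hat c_b$ be the product over block $b$ of the average outer weights, and set
$$
\mathcal Z_b=\prod_{a\le b}\hat c_a/c_a,\qquad\gamma_b=\mathcal Z_b\mu_b,\qquad l_b=\bar Q_{b+1}\cdots\bar Q_B1 .
$$
Thus $l_b$ is the density of $Y_{bT+1:n}$ given the endpoint of the path, divided by its density given $Y_{1:bT}$. Finally, let $A_b$ be the set of paths with $|\vartheta_{bT}-\theta^\star_b|\le r_b+r_b'$ and $|X_{bT}-x_b^\star|\le R_b$.

\begin{proof}[Proof of Theorem \ref{theo:cons}]
We may assume $\eps_n,v_n\le1$. By Theorem \ref{theo:bias} and Proposition \ref{prop:joint}, replacing $\pi_n$ by $\hat\pi_n$ and generating the data from $\hP$ changes both left sides by at most $C\eps_n$. We make these replacements.

\emph{Step 1: localization.} The sequence $|S_{bT}|^4$ is a submartingale in reversed time. Chow's maximal inequality \cite{chow} gives
$$
\hP\Big(\max_{b\le B}b^2|S_{bT}|^4>t\Big)\le t^{-1}\sum_{b\le B}(2b-1)\hE|S_{bT}|^4\le3d^2\mathsf H_n^2/t .
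$$
With $t=d^2/(LT)^2$, the probability that $|S_{bT}|>r_b'$ for some $b$ is at most $3\eps_n^2$. Let $A=\bigcap_{b\le B}A_b$. Since $\vartheta_{bT}=\vartheta_n-S_{bT}$,
$$
\alpha':=\hE[\Pi_B(A^c)]\le\alpha+\|P-\hat P\|_\tv+3\eps_n^2\le\alpha+C\eps_n .
$$
Call a random variable $V$ \emph{small} if $V=V_1+V_2$ with $\hE[V_1^2]\le Cv_n$ and $\hE|V_2|\le C(v_n+\alpha')$. Conditional expectations, absolute values and sums of boundedly many terms preserve this property. Since $|V|\wedge V^2\le4V_1^2+2|V_2|$, a small variable satisfies
\begin{equation}\label{eq:small}
\hE|V|\le C(\sqrt{v_n}+\alpha'),\qquad\hE[|V|\wedge V^2]\le C(v_n+\alpha').
\end{equation}

\emph{Step 2: a stopped martingale.} Let $\mathcal A_b$ be generated by the data and the algorithm up to the end of block $b$, and let $\mathcal A_b^+=\mathcal A_b\vee\sigma(Y_{1:n})$. Let $\tau=B\wedge\min\{b:\mathcal Z_b>2\}$. For a function $\psi$ of the path and the data with $|\psi|\le1$, put $\psi_b=\bar Q_{b+1}\cdots\bar Q_B\psi$. By Lemma \ref{lem:block}, $\hE[\gamma_b|Y_{1:n}]=\Pi_b$, and $\gamma_b(\psi_b)$ is an $\mathcal A_b^+$-martingale starting at $\Pi_B(\psi)$.

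Suppose first that $\psi$ vanishes off $A$, so that $|\psi_b|\le1_{A_b}l_b$. On $\{b\le\tau\}$ we have $\mathcal Z_{b-1}^2\le2\mathcal Z_{b-1}$. Orthogonality of the increments and Lemma \ref{lem:block} give
\begin{align*}
\hE\big[(\gamma_\tau(\psi_\tau)-\Pi_B(\psi))^2\big]
&\le\sum_{b\le B}\frac{2(T+1)}{N_b}\hE\Big[\frac{w_b}{c_b}\,\gamma_{b-1}\bar Q_b(\psi_b^2)\Big]\\
&\le\sum_{b\le B}\frac{2(T+1)}{N_b}\hE\Big[\frac{w_b}{c_b}\,\Pi_b(1_{A_b}l_b^2)\Big]\le2e\,v_n .
\end{align*}
The last step uses Lemma \ref{lem:cover} and $\hE[w_b/c_b]=\delta^T$. If instead $\psi$ vanishes on $A$, then $\hE|\gamma_\tau(\psi_\tau)-\Pi_B(\psi)|\le2\alpha'$. Splitting a general $\psi$ into these two parts shows that $\gamma_\tau(\psi_\tau)-\Pi_B(\psi)$ is small.

\emph{Step 3: removing the stopping.} At each fixed path, $l_b$ has conditional mean one given $\mathcal A_b$. Hence $\hE[\gamma_\tau(l_\tau)|\mathcal A_\tau]=\mathcal Z_\tau$, and Step 2 with $\psi=1$ shows that $V=\mathcal Z_\tau-1$ is small. On $\{\tau<B\}$ we have $V>1$, so $\mathcal Z_\tau\le2(|V|\wedge V^2)$. By optional stopping and \eqref{eq:small},
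$$
\hE|\gamma_B(\psi)-\gamma_\tau(\psi_\tau)|\le\hE\big[1_{\tau<B}(\gamma_B(1)+\gamma_\tau(l_\tau))\big]=2\hE[1_{\tau<B}\mathcal Z_\tau]\le C(v_n+\alpha').
$$
Thus $\gamma_B(\psi)-\Pi_B(\psi)$ is small.

\emph{Step 4: normalization.} Let $\bar\varphi=\varphi-\hat\pi_n(\varphi)$. By Step 3, $V'=|\gamma_B(\bar\varphi)|+|1-\mathcal Z_B|$ is small. The identity
$$
\mu_B(\bar\varphi)=\gamma_B(\bar\varphi)+(1-\mathcal Z_B)\mu_B(\bar\varphi)
$$
gives $|\mu_B(\bar\varphi)|\le1\wedge V'$, and \eqref{eq:small} yields the first bound. Since $\hE[\gamma_B(\bar\varphi)|Y_{1:n}]=0$, the same identity gives
$$
\big|\hE[\mu_B(\bar\varphi)|Y_{1:n}]\big|\le\hE[V'\wedge(V')^2|Y_{1:n}].
$$
Take for $\varphi$ the data-dependent indicator that attains the total variation distance. Then \eqref{eq:small} yields the second bound.
\end{proof}

\begin{lem}\label{lem:block}
Conditionally on the data and the earlier blocks, for bounded $\psi$, the variable $\hat c_b\mu_b(\psi)$ has mean $\mu_{b-1}Q_b(\psi)$ and variance at most $(T+1)N_b^{-1}w_b\,\mu_{b-1}Q_b(\psi^2)$.
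\end{lem}

\begin{proof}
Divide each $g_\theta(y_k|\cdot)$ by $\bar g(y_k)$. By homogeneity it suffices to treat this case, in which all potentials are at most $1$ and $w_b=1$.

The block is a Feynman--Kac particle system with sampling rounds $p=0,\dots,T$, the last of which includes step 3 of the algorithm. Let $Q_{p,T}$ be its unnormalized semigroup. Let $\eta_p^N$ be the empirical measure in round $p$, $\phi_p$ the law from which that round is sampled, and $z_p\le1$ the product of the preceding average weights. The inner bootstrap filter is unbiased for the unnormalized path measure \cite{delmoral,andrieu}, and the moves preserve the targets. Therefore $\phi_0Q_{0,T}(\psi)=\mu_{b-1}Q_b(\psi)$, and
$$
\hat c_b\mu_b(\psi)-\mu_{b-1}Q_b(\psi)=\sum_{p=0}^Tz_p(\eta_p^N-\phi_p)(Q_{p,T}\psi)
$$
is a sum of martingale differences. This gives the mean.

As $Q_{p,T}1\le1$, we have $(Q_{p,T}\psi)^2\le Q_{p,T}(\psi^2)$. The conditional variance of term $p$ is thus at most $N_b^{-1}z_p\phi_pQ_{p,T}(\psi^2)$. By the same martingale identity applied to $\psi^2$, this has mean $N_b^{-1}\mu_{b-1}Q_b(\psi^2)$.
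\end{proof}

\begin{lem}\label{lem:cover}
Under (A1), (A3) and (A4), $\hE[\Pi_b(1_{A_b}l_b^2)|Y_{1:bT}]\le e\chi\mathcal N_b$ for $b\le B$.
\end{lem}

\begin{proof}
The case $b=B$ is immediate. For $b<B$, let $p_u$ be the density of $Y_{bT+1:n}$ under $\hP$ given $(\vartheta_{bT},X_{bT})=u$. We claim that, for $u=(\theta,x)$ and $u'=(\theta',x')$,
\begin{equation}\label{eq:local}
\int p_u^2/p_{u'}\le e\chi\qquad\text{if }|\theta-\theta'|\le\rho_b\text{ and }|x-x'|\le1 .
\end{equation}
If $\rho_b^2=1/(Ln)$, use the same $\xi_c$ in both models and apply (A4) and convexity.

Otherwise put $s^2=\sum_{c=b}^{2b}h_c^2$. In the model started at $u'$, write the kernel variables as $\xi_c'=\xi_c+h_c(\theta-\theta')/s^2$ for $b\le c\le2b$, and $\xi'_c=\xi_c$ afterwards. For equal values of $(\xi_c)$, the two parameter sequences differ by at most $\rho_b$ during $bT$ steps and then coincide. Since $bT\rho_b^2\le1/L$, (A4) applies conditionally on $(\xi_c)$. The two Gaussian densities $\phi,\phi'$ of $(\xi_c)$ satisfy $\int\phi^2/\phi'=\exp(|\theta-\theta'|^2/s^2)\le e$. This bounds the integral for the joint laws of $(\xi_c)$ and the data by $e\chi$. Marginalization cannot increase it, which proves \eqref{eq:local}.

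By the volumetric covering bound, the endpoints allowed by $A_b$ can be partitioned into at most $\mathcal N_b$ cells of diameter at most $\rho_b$ in $\theta$ and at most $1$ in $x$. Let $\Pi$ be the endpoint marginal of $\Pi_b$. For a cell $I$ of positive mass, let $\bar p_I$ be the $\Pi$-average of $p_{u'}$ over $I$. The predictive density of $Y_{bT+1:n}$ is at least $\Pi(I)\bar p_I$. By Jensen's inequality and \eqref{eq:local}, $\int p_u^2/\bar p_I\le e\chi$ for $u\in I$. Hence
$$
\hE[\Pi_b(1_{A_b}l_b^2)|Y_{1:bT}]\le\sum_I\frac1{\Pi(I)}\int_I\Pi(du)\int\frac{p_u^2}{\bar p_I}\le e\chi\mathcal N_b .
$$
\end{proof}

\end{document}
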